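# Anti-Jamming Methods That Have No Forcing Function

Claude

*Autonomous unpublished manuscript*

## Abstract

R. R. Meyer showed that forcing functions and point-to-set mappings lead to essentially the same convergence theory, and observed that methods with an anti-jamming parameter seem to need a separate theorem. We ask whether a better choice of merit function or state variables could remove this need. On a compact set, when finitely many auxiliary variables (bounded along each run) are allowed, the basic theorems of Meyer, Polak and Zangwill apply to exactly the same algorithms, and these are characterized by an iteration count. We construct a $C^\infty$ problem with three variables and five linear constraints on which Zoutendijk's method (with max-norm directions, exact line search, and a parameter that is never reset) is not among these algorithms, although all its accumulation points are Kuhn-Tucker points. No such example exists on a polygon, or when the Kuhn-Tucker values are well-ordered. Conversely, every compact set of reals that is not well-ordered contains the Kuhn-Tucker values of an example. Steepest descent with an Armijo step that is never reset can fail in the same way when the gradient is Hölder continuous with any given exponent below one.

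## 1. Introduction

The best-known general convergence theorems for descent methods are those of Zangwill [17] and Polak [13]. Meyer [10] recast this theory in terms of a *forcing function* $\delta$, which vanishes only at solutions and bounds from below the decrease of a merit function. For feasible direction methods with an anti-jamming parameter he found that the natural candidate for $\delta$ lacks the required continuity property. He treated these methods by a separate theorem [10, Theorem 5.1], [11], and remarked that no natural point-to-set treatment seemed possible. Other extended theories are given in [3], [4], [5] and [18], and the hypotheses of many of the general theorems are compared in [15].

The failure of the natural candidate does not show that the basic theorems are inapplicable. The merit function need not be the objective, and the state may include the parameter or other records of the computation. We therefore ask: *does an anti-jamming method always have some forcing function?* This question does not seem to have been considered.

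The answer is no. Section 2 reduces the question to a count of iterations. Section 3 shows that Zoutendijk's method on a polytope does have a forcing function if there are two variables, or if the Kuhn-Tucker values contain no infinite decreasing sequence. Section 4 contains the main result, a smooth counterexample which shows that both conditions are sharp. Section 5 gives an unconstrained counterexample.

(The example of section 4 differs from Wolfe's jamming example [16] in that all accumulation points are Kuhn-Tucker points. It differs from non-existence results for Lyapunov functions, such as [1] and [6], in that those exclude polynomial or analytic functions for systems that have smooth ones. Here even discontinuous and history-dependent merit functions are excluded.)

Throughout, $G\subset\mathbb R^n$ is compact, $\Omega\subset G$ is a non-empty closed set of solutions, $\|\cdot\|$ is the maximum norm, and $r(x)$ is the distance from $x$ to $\Omega$. A *run* is a sequence $\xi=\{x_i\}\subset G$ that the algorithm can generate. A run that stops is continued by repeating its last point. An algorithm applied to a fixed problem is identified with the family $\mathcal R$ of its runs from all starting points. We put

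$$N(\xi,\tau)\equiv\#\{i\mid r(x_i)\ge\tau\}.$$

The accumulation points of $\xi$ lie in $\Omega$ if and only if $N(\xi,\tau)<\infty$ for all $\tau>0$.

## 2. The Scope of the Forcing Function Approach

We recall three definitions from [10].

- A function $\delta$ is *null-continuous* if $s^j\to s$ and $\delta(s^j)\to0$ imply $\delta(s)=0$.
- A point-to-set mapping $T$ is *monotonic* w.r.t. $\psi$ if $t\in T(s)$ implies $\psi(t)\le\psi(s)$.
- $T$ is *sequentially monotonic* on a set $M$ if $s^j\to s\in M$, $t^j\in T(s^j)$, $\psi(s^j)\to a$ and $\psi(t^j)\to b$ (with $a,b$ finite) imply $b<a$.

A *forcing function for $\mathcal R$* will mean a non-negative null-continuous function $\delta$ on $G$, positive outside $\Omega$, such that

$$\sum_i\delta(x_i)<\infty\quad\text{for every run.}\tag{2.1}$$

Note that (2.1) holds whenever each run carries numbers $\psi_i$, bounded from below, with $\psi_i-\psi_{i+1}\ge\delta(x_i)$. It does not matter how these numbers are obtained.

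To allow for changes of state variables, define a *model* of $\mathcal R$ to consist of a closed set $X\subset G\times\mathbb R^m$ ($m\ge0$), a function $\psi:X\to\mathbb R$, and a mapping $T$ from $X$ into its non-empty subsets that is monotonic w.r.t. $\psi$. We require that every run $\{x_i\}$ have a *lifting*, that is, a bounded sequence $s_i=(x_i,y_i)$ in $X$ with $s_{i+1}\in T(s_i)$. Let $X^+\equiv\{(x,y)\in X\mid x\notin\Omega\}$.

Suppose that $\psi$ is lower semi-continuous or bounded from below. We then speak of

- a *forcing model* if $\psi(s)-\psi(t)\ge\hat\delta(s)$ for all $t\in T(s)$, where $\hat\delta\ge0$ is null-continuous on $X$ and positive on $X^+$;
- a *sequentially monotonic model* if $T$ is sequentially monotonic on $X^+$.

These cover the hypotheses of Lemma 2.2 and Theorem 4.1 of [10]. The hypotheses of Zangwill and Polak are treated in the Appendix.

Finally, a family of runs is *uniform* if $N(\cdot,\tau)$ is bounded on it for each $\tau>0$.

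**Lemma 2.1:** Suppose that $\mathcal R$ has a model in which

(i) $\psi$ is bounded from below on compact subsets of $X^+$, and

(ii) there are no bounded sequences $s^j\to s\in X^+$, $t^j\in T(s^j)$ for which $\psi(s^j)$ and $\psi(t^j)$ have the same finite limit.

Then $\mathcal R$ is a countable union of uniform families.

*Proof:* Let $\mathcal R_k$ consist of the runs that have a lifting with $\psi(s_0)\le k$ and $\|s_i\|\le k$ for all $i$. These families cover $\mathcal R$. Fix $k$ and $\tau$, and let $\psi\ge-L$ on the compact set
$$K=\{s=(x,y)\in X\mid \|s\|\le k,\ r(x)\ge\tau\}.$$
If such a lifting visits $K$ at least $j+1$ times, then at one of its first $j$ visits $\psi$ decreases by at most $(k+L)/j$. Hence, if $N(\cdot,\tau)$ were unbounded on $\mathcal R_k$, there would be $s^j\in K$ and $t^j\in T(s^j)$ with $\|t^j\|\le k$, $\psi(s^j)\in[-L,k]$ and $\psi(s^j)-\psi(t^j)\to0$. A subsequence would contradict (ii). □

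**Theorem 2.2:** The following are equivalent:

(a) $\mathcal R$ has a forcing function;

(b) $\mathcal R$ has a forcing model;

(c) $\mathcal R$ has a sequentially monotonic model;

(d) $\mathcal R$ is a countable union of uniform families;

(e) there are a function $F:(0,\infty)\to[1,\infty)$ and finite constants $C(\xi)$ such that
$$N(\xi,\tau)\le C(\xi)F(\tau)\qquad(\xi\in\mathcal R,\ \tau>0).\tag{2.2}$$

*Proof:* By Lemma 2.1, each of (b) and (c) implies (d). If (a) holds, null-continuity makes the infimum of $\delta$ on $\{r\ge\tau\}$ positive. The runs with $\sum\delta(x_i)\le k$ thus form a uniform family, and (d) holds again.

Assume (d), and let $F_k(\tau)$ bound $N(\cdot,\tau)$ on the $k$th family. Put $F(\tau)=1+\sum_{1\le k\le1/\tau}F_k(\tau)$. For $\xi$ in the $k$th family, $N(\xi,\tau)\le F(\tau)$ if $\tau\le1/k$, and $N(\xi,\tau)\le F_k(1/k)$ otherwise. This gives (e).

Assume (e), and define
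$$\delta(x)=\sum_{j\ge1}\frac{2^{-j}}{F(1/j)}\max\{0,\ r(x)-1/j\}.$$
This function is continuous and vanishes exactly on $\Omega$. Since $\sum_i\delta(x_i)\le C(\xi)\operatorname{diam}G$, (a) holds. Now let

$$X=\{(x,c)\mid x\in G,\ c\ge\delta(x)\},\quad \psi(x,c)=c,\quad T(x,c)=\{(x',c')\in X\mid c'\le c-\delta(x)\}.\tag{2.3}$$

Each $T(x,c)$ contains $\Omega\times\{0\}$, and $c_i=\sum_{j\ge i}\delta(x_j)$ defines a lifting of $\{x_i\}$. As $\delta$ is continuous, this model satisfies both (b) and (c). □

(Summing a gauge along trajectories is the classical device of converse Lyapunov theory, due to Massera [7]. The closest converse theorem known to us is that of Mironchenko and Wirth [12]. It concerns continuous-time systems and requires a bound that is uniform on bounded sets of initial states, whereas $C(\xi)$ is unrestricted. The passage from (d) to (e) is the usual diagonal argument for rates of growth.)

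Table 1 indicates what will be deduced from this criterion.

**Table 1**

| Method | Problem | Forcing function |
|---|---|---|
| Zoutendijk, with reset | $C^1$, polytope | exists |
| Zoutendijk, no reset | $C^1$, polytope, well-ordered Kuhn-Tucker values | exists |
| Zoutendijk, no reset | $C^1$, polygon | exists |
| Zoutendijk, no reset | $C^\infty$, prism in $\mathbb R^3$ | need not exist |
| Armijo, no reset | Lipschitz gradient | exists |
| Armijo, no reset | Hölder gradient, one variable | need not exist |

## 3. Methods with a Non-Increasing Parameter

Let $\phi$ be continuous on $G$ and let $\bar\varepsilon>0$ be fixed. Suppose that along each run $\Delta_i\equiv\phi(x_i)-\phi(x_{i+1})\ge0$, and that the run carries parameters $\bar\varepsilon\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$. Suppose also that for each $\tau>0$ there is an $e(\tau)>0$, independent of the run, such that $r(x_i)\ge\tau$ implies

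$$\Delta_i+(\varepsilon_i-\varepsilon_{i+1})\ge e(\tau)\,\varepsilon_i,\tag{3.1}$$
$$\Delta_i\ge e(\tau)\|x_{i+1}-x_i\|\quad\text{if }\varepsilon_i\le e(\tau),\tag{3.2}$$
$$\varepsilon_{i+1}\ge\min\{\varepsilon_i,e(\tau)\}\quad\text{if }r(x_{i+1})\ge\tau.\tag{3.3}$$

We then call $\mathcal R$ a *parameter method*. The two methods below stop on reaching $\Omega$, after which the parameter is held constant.

**Example 1** (Zoutendijk's method [19]; see also [13], [17]). Let $G=\{x\mid a_jx\le b_j,\ j=1,\dots,q\}$ be a polytope with non-empty interior. Let $\phi$ be $C^1$ near $G$, and let $\Omega$ be the set of Kuhn-Tucker points for the minimization of $\phi$ over $G$. Define

$$\omega(\varepsilon,x)=\max\{-\nabla\phi(x)d\ \mid\ \|d\|\le1,\ a_jd\le0\text{ whenever }b_j-a_jx\le\varepsilon\}.\tag{3.4}$$

At $x_i\notin\Omega$ the method chooses any $d_i$ attaining $\omega_i\equiv\omega(\varepsilon_i,x_i)$. It takes for $x_{i+1}$ any minimizer of $\phi$ on the feasible part of the ray $x_i+td_i$, $t\ge0$. We consider two rules for the parameter.

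*Rule I:* $\varepsilon_0=\bar\varepsilon$. If $\omega_i<\varepsilon_i$ then $\varepsilon_{i+1}=\varepsilon_i/2$, and otherwise $\varepsilon_{i+1}=\varepsilon_i$.

*Rule II:* $\varepsilon_i$ is the first of the numbers $\varepsilon=\varepsilon_{i-1},\varepsilon_{i-1}/2,\dots$ for which $\omega(\varepsilon,x_i)\ge\varepsilon$, where $\varepsilon_{-1}=\bar\varepsilon$.

Both rules give parameter methods. Indeed, a feasible descent direction at a point $\bar x\notin\Omega$ remains admissible in (3.4) for $(\varepsilon,x)$ near $(0,\bar x)$. By compactness there is a $\kappa=\kappa(\tau)\in(0,1]$ such that

$$\omega(\varepsilon,x)\ge\kappa\quad\text{if }r(x)\ge\tau\text{ and }\varepsilon\le\kappa.\tag{3.5}$$

Let $D=\operatorname{diam}G$ and $A=\max_j\|a_j\|_1$. Choose $\lambda=\lambda(\tau)\in(0,D]$ so that $\|\nabla\phi(x)-\nabla\phi(y)\|_1\le\kappa/2$ for $x,y\in G$ with $\|x-y\|\le\lambda$. Now let $r(x_i)\ge\tau$.

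If $\omega_i\ge\kappa$, then $\|d_i\|=1$, and the slope of $\phi$ along the feasible part of the ray is at most $-\kappa/2$ for $t\le\lambda$. The length $t_i$ of that part is at least $\varepsilon_i/A$ and at least $\|x_{i+1}-x_i\|$, and

$$\Delta_i\ge\tfrac12\kappa\min\{\lambda,t_i\}\ge\kappa\lambda t_i/(2D).\tag{3.6}$$

If $\omega_i<\kappa$, then $\varepsilon_i>\kappa>\omega_i$. This is possible only under Rule I, and gives $\varepsilon_{i+1}=\varepsilon_i/2$.

Finally, by (3.5), a value of $\varepsilon$ that is rejected at a point with $r\ge\tau$ exceeds $\kappa$. Thus (3.1)-(3.3) hold with
$$e(\tau)=\min\{\kappa/2,\ \kappa\lambda/(2D),\ \kappa\lambda/(2DA)\}.$$

(If the search in Rule II is instead *reset* to $\bar\varepsilon$ at each iteration, as in [13], then $r(x_i)\ge\tau$ implies $\omega_i\ge\kappa$ and $\varepsilon_i\ge\min\{\bar\varepsilon,\kappa/2\}$. By (3.6) the whole family of runs is then uniform.) □

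**Example 2** (Armijo steps without reset). Let $\phi\in C^1(\mathbb R^n)$ and $x_{i+1}=x_i-\varepsilon_i\nabla\phi(x_i)^T$. Here $\varepsilon_i$ is the first of $\varepsilon_{i-1},\varepsilon_{i-1}/2,\dots$, with $\varepsilon_{-1}=1$, that passes the test

$$\phi(x_i)-\phi(x_i-\varepsilon\nabla\phi(x_i)^T)\ge\tfrac12\varepsilon\|\nabla\phi(x_i)\|_2^2.\tag{3.7}$$

This is Example 1 of [10], except that the search begins at the previous step-size, as it does for instance in [2]. Let $G$ contain all runs that start in it, and let $\Omega$ be the set of zeros of $\nabla\phi$ in $G$.

On $\{r\ge\tau\}$ the gradient is bounded away from zero, so (3.7) yields (3.1) and (3.2). By uniform continuity all sufficiently small $\varepsilon$ pass the test throughout this set, which yields (3.3). If $\nabla\phi$ is Lipschitz, the $\varepsilon_i$ have a positive lower bound independent of the run, and the family of runs is uniform. □

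The next lemma is a quantitative form of the standard convergence argument for such methods (compare [11]). Let $W=\max_G\phi-\min_G\phi$.

**Lemma 3.1:** Along every run of a parameter method:

(a) at most $B(\tau,\eta)\equiv(W+\bar\varepsilon)/(\eta\, e(\tau))$ indices satisfy both $r(x_i)\ge\tau$ and $\varepsilon_i\ge\eta$;

(b) if $r(x_i)\ge\tau$ and $\varepsilon_i\le e(\tau/2)$, then $\phi(x_i)\ge\lim_l\phi(x_l)+\gamma(\tau)$, where $\gamma(\tau)\equiv\tau e(\tau/2)/2$;

(c) $r(x_i)\to0$.

*Proof:* Summing (3.1) gives (a). If $\liminf r(x_i)>0$, then by (3.3) the $\varepsilon_i$ are bounded away from zero, which contradicts (a). So in (b) there is a first $l>i$ with $r(x_l)<\tau/2$. The steps from $x_i$ to $x_l$ have total length at least $\tau/2$, and (3.2) applies to each of them with $\tau/2$ in place of $\tau$. This proves (b). By (a) and (b), only finitely many indices have $r(x_i)\ge\tau$. □

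A set of reals is *well-ordered* if it contains no infinite strictly decreasing sequence.

**Theorem 3.2:** If $\phi(\Omega)$ is well-ordered, then every parameter method for $\phi$ and $\Omega$ has a forcing function.

*Proof:* For each $v\in\phi(\Omega)$ choose $g_v>0$ such that $(v,v+g_v]$ does not meet $\phi(\Omega)$. These intervals are disjoint, so $\phi(\Omega)$ is countable. Let $\mathcal R(v,j,k)$ consist of the runs with
$$\lim\phi(x_i)=v,\qquad\phi(x_j)\le v+g_v,\qquad\varepsilon_j\ge1/k.$$
By Lemma 3.1(c), these countably many families cover $\mathcal R$.

Fix one of them and fix $\tau$. The compact set $\{x\in G\mid v+\gamma(\tau)\le\phi(x)\le v+g_v\}$ does not meet $\Omega$, so $r\ge\tau'$ on it for some $\tau'>0$. Let $i\ge j$ and $r(x_i)\ge\tau$. If $\varepsilon_i\le e(\tau/2)$, then by Lemma 3.1(b) all of $x_j,\dots,x_i$ lie in this set, and (3.3) gives $\varepsilon_i\ge\min\{1/k,e(\tau')\}$. Thus in every case
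$$\varepsilon_i\ge\eta\equiv\min\{e(\tau/2),\ e(\tau'),\ 1/k\}.$$
Hence $N(\xi,\tau)\le j+B(\tau,\eta)$, and Theorem 2.2 applies. □

In Example 1, $\phi(\Omega)$ is a single point if $\phi$ is convex. It is finite if $\phi$ is real-analytic near $G$, since each Kuhn-Tucker point is critical for the restriction of $\phi$ to the affine hull of a face, and an analytic function takes finitely many values on a compact set of critical points [14].

In two variables no condition on the values is needed.

**Theorem 3.3:** If $n=2$ in Example 1, then Zoutendijk's method has a forcing function under either rule.

*Proof:* Choose $\tau_0>0$ so that $r\ge2\tau_0$ at every vertex outside $\Omega$. By Lemma 3.1(c) and Theorem 2.2, it suffices to show for each $j$ that the runs with $r(x_i)<\tau_0$ for all $i\ge j$ form a uniform family.

Fix $\tau\le\tau_0$. If $i\ge j$ and $r(x_i)\ge\tau$, then $x_i$ is at distance at least $\tau$ from every vertex. Choose a positive $\rho<\min\{\tau/2,\lambda(\tau/2)\}$ so small that the ball of radius $2\rho$ about any point of $G$ that far from the vertices meets at most one edge.

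Suppose in addition that $\varepsilon_i\le e(\tau/2)$, and that steps $i$ and $i+1$ are both shorter than $\rho$. Then $r(x_{i+1})\ge\tau/2$, and along both rays $\phi$ decreases strictly for feasible $t\le\lambda(\tau/2)$. Each step therefore has positive length and ends where its ray leaves $G$. So $x_{i+1}$ and $x_{i+2}$ are distinct points in the relative interior of one edge. But then the ray through them does not leave $G$ at $x_{i+2}$, a contradiction.

It follows from (3.2) that $\Delta_i+\Delta_{i+1}\ge\rho\,e(\tau/2)$ for every $i\ge j$ with $r(x_i)\ge\tau$ and $\varepsilon_i\le e(\tau/2)$. Hence
$$N(\xi,\tau)\le j+B(\tau,e(\tau/2))+\frac{2W}{\rho\,e(\tau/2)}.\qquad\square$$

## 4. A Smooth Problem with No Forcing Function

The iterates in our example zigzag down a wedge and cross infinitely many planes of Kuhn-Tucker points. Just before each plane the zigzag narrows, and $\varepsilon$ shrinks with it. The next slab is then crossed at the reduced width, which $\varepsilon$ is now too small to detect. The successive widths are determined by the base 4 digits of the starting point, so they can be made to decrease as fast as we please.

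Let $0<\bar\varepsilon<1/4$, and let $G$ be the prism of points $x=(u,w,z)$ with

$$3w-u\le0,\qquad-3w-u\le0,\qquad u\le1,\qquad-z\le0,\qquad z\le1.\tag{4.1}$$

Its faces $3w=u$ and $3w=-u$ will be called *right* and *left*. For $k\ge0$ put $z_k=2^{-k}$ and $L_k=2^{-k-1}$. *Slab $k$* is the region $z_{k+1}<z<z_k$, of thickness $L_k$. Let $h(z)=z-z_{k+1}$ in slab $k$, and $h(z)=0$ for all other $z$.

Fix $\beta\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, is zero elsewhere, and has integral 1. Let $V\subset\mathbb R$ be any compact set that is not well-ordered. It contains a strictly decreasing sequence $\{v_k\}$ and its limit $v_\infty$. Passing to a subsequence, we may assume that
$$v_k-v_\infty\le\frac{L_k^{k+2}}{10\max|\beta'|}.$$
Define
$$p(z)=\frac{v_k-v_{k+1}}{L_k}\,\beta\Big(\frac{h(z)}{L_k}\Big)\ \text{ in slab }k,\qquad p(z)=0\ \text{ elsewhere}.$$
In slab $k$ the $m$th derivative of $p$ is $O(L_k^{k+1-m})$, and all derivatives vanish at the ends of the slab. Hence both $p$ and $p^2h$ are $C^\infty$ on $\mathbb R$. Moreover $|p'|\le1/10$, so that $0\le p\le h/10\le1/20$.

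The objective is the $C^\infty$ function

$$\phi(u,w,z)=v_\infty+\int_0^zp(t)\,dt+p(z)^2Q,\qquad Q=\frac{u^3}{3}+3w^2-\frac{h(z)(u-3w)^2}{4}.\tag{4.2}$$

Within a slab,
$$Q_u=u^2-\tfrac12h(u-3w),\qquad Q_w=6w+\tfrac32h(u-3w),\qquad Q_z=-\tfrac14(u-3w)^2.$$
At points of $G$ we have $|Q|,|Q_u|,|Q_z|\le1$ and $|Q_w|\le2$. Therefore $\nabla\phi=p\cdot[(0,0,1)+E]$, where $\|E\|_1\le2|p'|+4p<1/2$. It follows that, within a slab,

$$\nabla\phi(x)d\le-p(z)/2\quad\text{if }\|d\|\le1\text{ and }d_z=-1,\tag{4.3}$$
$$\omega(\varepsilon,x)\le3p(z)/2<h(z)/2.\tag{4.4}$$

Outside the slabs $\nabla\phi=0$. Since $(0,0,-1)$ is a feasible direction within each slab, $\Omega$ consists exactly of the sections $z=z_k$ and $z=0$ of $G$. On these sections $\phi$ equals $v_k$ and $v_\infty$, respectively. Thus $\phi(\Omega)\subset V$, and the section $z=0$ is the set of global minimizers.

**Lemma 4.1:** Let $x_i=(u,w,z)$ lie within a slab and on the right or left face, with $0<u\le1/4$, $z>2u$ and $\varepsilon_i<2u$. Under either rule:

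(a) if $x_i$ is on the right face, or if $h(z)<u$, then $x_{i+1}=(u/2,\,-w/2,\,z-u/2)$;

(b) if $x_i$ is on the left face and $h(z)>u$, then $x_{i+1}=(2u,\,-2w,\,z-u)$;

(c) if $h(z)<u$ and $\varepsilon_i<u$, then $\varepsilon_{i+1}<u/2$.

*Proof:* On the right face $Q_u=u^2>0$ and $Q_w=2u>0$. On the left face $Q_u=u(u-h)$ and $Q_w=-u(2-3h)<0$. Also $\phi_z>0$. The unique maximizer of $-\nabla\phi(x_i)d$ over the whole cube $\|d\|\le1$ is therefore

- $(-1,-1,-1)$ on the right face;
- $(-1,1,-1)$ on the left face if $h<u$;
- $(1,1,-1)$ on the left face if $h>u$.

The opposite face has slack $2u$, the constraint $u\le1$ has slack at least $3/4$, and the constraint $-z\le0$ has slack $z$. All three exceed $\varepsilon_i$. For the remaining two constraints the listed direction satisfies $a_jd<0$. Hence it is the unique solution of (3.4).

By (4.3), $\phi$ decreases strictly along the entire feasible part of the ray, since $p$ vanishes there only at isolated points. The ray leaves $G$ through the opposite face, at $t=u/2$ in case (a) and at $t=u$ in case (b). This proves (a) and (b).

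Both rules satisfy $\varepsilon_{i+1}\le\max\{\varepsilon_i/2,\omega_i\}$, so (c) follows from (4.4). □

Given any integers $1=n_0<n_1<n_2<\cdots$, put
$$U_k=4^{-n_k},\qquad\sigma_k=\sum_{j>k}U_j,\qquad M_k=L_k/U_k,\qquad P_k=(U_k,\ U_k/3,\ z_k-\sigma_k).$$
Since $n_k\ge k+1$, the number $M_k$ is an integer, and

$$M_k\ge2^{n_k},\qquad\sigma_k\le U_k/3,\qquad U_{k+1}<\sigma_k<2U_{k+1}.\tag{4.5}$$

**Lemma 4.2:** Under either rule the run from $P_0$ is unique and passes through every $P_k$. In slab $k$ its iterates satisfy $u\le U_k$, and they include points with

$$h=L_k-\sigma_k-jU_k/2\qquad(j=0,1,\dots,2M_k-2).\tag{4.6}$$

*Proof:* We show by induction that the run reaches $P_k$ with parameter $\varepsilon<U_k$. This holds for $k=0$ because $\bar\varepsilon<1/4$. Assume it for $k$, and write $U=U_k$, $\sigma=\sigma_k$. Throughout slab $k$ we have $z>L_k\ge2U$, so the conditions on $u$ and $z$ in Lemma 4.1 hold whenever $0<u\le U$.

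Suppose the iterate is on the right face with $u=U$ and $h=mU-\sigma$, where $m\ge2$ is an integer. This is the case at $P_k$, with $m=M_k$. By (a), the next iterate is on the left face with $u=U/2$ and $h=(m-\frac12)U-\sigma>U/2$. There $\varepsilon<U=2u$, so (b) returns the run to the right face with $u=U$ and $h=(m-1)U-\sigma$. Repeating this pair of steps produces the points (4.6). The last of them is on the right face, has $u=U$, and satisfies

$$z=z_{k+1}+u-\sigma,\qquad\varepsilon<u.\tag{4.7}$$

If (4.7) holds and $u>\sigma$, the iterate is in slab $k$ and has $h<u$. By (a) and (c), the next step halves $u$, changes face, and preserves (4.7). By (4.5) this continues until $u=U_{k+1}$. The number of halvings is $2(n_{k+1}-n_k)$, which is even, so the run is then on the right face. It has $z=z_{k+1}-\sigma_{k+1}$ and $\varepsilon<U_{k+1}$, as required. □

**Theorem 4.3:** Apply Zoutendijk's method, with Rule I or Rule II and $\bar\varepsilon<1/4$, to the problem (4.1), (4.2). All accumulation points of all runs are Kuhn-Tucker points. However, for every sequence of numbers $N_1,N_2,\dots$ there is a starting point whose run $\xi$ is unique, converges to a global minimizer, and satisfies

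$$N(\xi,2^{-k-3})\ge N_k\qquad(k=1,2,\dots).\tag{4.8}$$

Consequently the method has no forcing function, no forcing model, and no sequentially monotonic model.

*Proof:* The first assertion is Lemma 3.1(c). Choose the $n_k$ with $2^{n_k}\ge N_k$ for $k\ge1$. By Lemma 4.2 the run from $P_0$ converges to the origin.

For $k\ge1$ we have $M_k\ge4$. The values (4.6) thus descend from above $3L_k/4$ to below $L_k/4$ in steps of $U_k/2$, and at least $M_k$ of them lie in $[L_k/4,3L_k/4]$. At the corresponding iterates $r\ge L_k/4=2^{-k-3}$, which proves (4.8).

Given any $F$, the choice $N_k=kF(2^{-k-3})$ yields a run for which (2.2) fails with every constant $C(\xi)$. Theorem 2.2 gives the last assertion. □

Theorems 3.2 and 4.3 together determine exactly which sets of values guarantee a forcing function.

**Corollary 4.4:** Fix Rule I or Rule II and $\bar\varepsilon<1/4$. For a compact set $V\subset\mathbb R$ the following are equivalent:

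(a) $V$ is well-ordered;

(b) Zoutendijk's method has a forcing function on every problem of Example 1 with $\phi(\Omega)\subset V$;

(c) it has one for every $C^\infty$ objective on the prism (4.1) with $\phi(\Omega)\subset V$.

## 5. An Unconstrained Example

In Example 2 the step-size plays the role of the anti-jamming parameter. The Lipschitz condition mentioned there cannot be replaced by any Hölder condition of smaller exponent.

**Theorem 5.1:** For each $\alpha\in(0,1)$ there is a function $\phi$ on $\mathbb R$, with $\phi'$ Hölder continuous of exponent $\alpha$, for which the method of Example 2 on $G=[0,1]$ has runs satisfying (4.8) for every sequence $\{N_k\}$. In particular, the method has no forcing function.

*Proof:* Let $c=\alpha/2$, $y_k=1-2^{-k}$ and $I_k=[y_k,y_{k+1}]$, an interval of length $L_k$. Put
$$g(x)=c\min\{x-y_k,\ L_k^{1-\alpha}(y_{k+1}-x)^\alpha\}\quad(x\in I_k),$$
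with $g=0$ outside $[0,1)$, and let $\phi(x)=-\int_0^xg$.

The function $g$ is non-negative, vanishes at each $y_k$, and is $\alpha$-Hölder with constant $c$ on each $I_k$. It is therefore $\alpha$-Hölder on $\mathbb R$. Since $g\le L_{k+1}$ on $I_k$, every trial point from $I_k$ lies in $I_k\cup I_{k+1}\subset G$. The set $\Omega$ consists of the $y_k$ and 1. The test (3.7) says that the mean of $g$ over $[x,x+\varepsilon g(x)]$ is at least $g(x)/2$. As $g$ is concave and non-negative on $I_k$, *every trial step that stays within $I_k$ passes the test*.

Choose powers of two $1/4\ge\mu_1>\mu_2>\cdots$, and let $J_k$ be the compact interval of points $x=y_k-s$, $s>0$, with
$$\tfrac12(1+\alpha)c\mu_k\le(s/L_{k-1})^{1-\alpha}\le c\mu_k.$$
We take $\mu_k$ so small that $J_k$ is interior to $I_{k-1}$, and $g$ is given by the second term of the minimum on $[\min J_k,y_k]$. For $x\in J_k$ we then have
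$$s\le\mu_kg(x)\le\frac{2s}{1+\alpha},\qquad\int_x^{y_k}g=\frac{s\,g(x)}{1+\alpha}\ge\tfrac12\mu_kg(x)^2,$$
so $\mu_k$ passes the test at $x$. If $2\mu_k\le\varepsilon\le1$, the step length $t=\varepsilon g(x)$ satisfies $2s\le t\le g(x)$, and
$$\int_x^{x+t}g\le\frac{s\,g(x)}{1+\alpha}+\frac{c(t-s)^2}{2}<\frac{t\,g(x)}{2}\Big(\frac1{1+\alpha}+c\Big)\le\frac{t\,g(x)}2.$$
Thus *a run that arrives in $J_k$ with a step-size larger than $\mu_k$ reduces it exactly to $\mu_k$*.

Let $S_k(x)=x+\mu_kg(x)$. Then $S_k(J_k)=[y_k,y_k+\eta_k]$ with $0<\eta_k\le\mu_kL_k$. On $I_k$ the map $S_k$ is concave, fixes the endpoints, and moves interior points to the right. It therefore increases strictly until it first takes the value $y_{k+1}$. Let $H_k:I_k\to I_k$ be the inverse of this increasing branch. For interior $x$ we have $y_k<H_k(x)<x$, so the iterates of $H_k$ tend to $y_k$ uniformly on $J_{k+1}$. Choose $m_k$ with $H_k^{m_k}(J_{k+1})\subset(y_k,y_k+\eta_k]$. The compact set
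$$K_k=\{x\in J_k\mid S_k(x)\in H_k^{m_k}(J_{k+1})\}$$
is mapped continuously onto $J_{k+1}$ by $S_k^{m_k+1}$.

For each $k$, the points of $K_1$ whose successive images under these maps lie in $K_2,\dots,K_k$ form a non-empty compact set. These sets are nested, so they have a common point $x_0$. By the two italicized statements, the run from $x_0$ uses the step-size $\mu_k$ from its arrival in $J_k$ until its arrival in $J_{k+1}$.

This run enters $I_k$ within $\mu_kL_k$ of $y_k$ and crosses it in steps of length at most $\mu_kL_k$. At least $1/(2\mu_k)-1$ iterates thus lie in the middle half of $I_k$, where $r\ge2^{-k-3}$. Taking the $\mu_k$ small enough gives (4.8), and the last assertion follows as in Theorem 4.3. □

## 6. Conclusions

The separate treatment of anti-jamming methods in [10] cannot be avoided by changing the merit function or by adjoining finitely many variables that stay bounded along each run. The basic theorems always imply a bound of the form (2.2). On one smooth problem in three variables, Zoutendijk's method without reset obeys no such bound. Resetting the parameter, restricting to polygons, or assuming well-ordered Kuhn-Tucker values each restores a forcing function.

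The negative results concern exact arithmetic and the family of *all* starting points. They count every iterate at distance at least $\tau$ from $\Omega$, so they do not conflict with complexity bounds for the *first* iterate within $\tau$ of $\Omega$. We have not determined whether Theorem 4.3 has an analogue for Euclidean normalization of the direction.

## Appendix

Implications among the hypotheses of the general convergence theorems are studied in [8], [9], [10] and [15]. The comparison becomes simpler when the model may be changed.

### A Comparison with the Theorems of Zangwill and Polak

Call a model a *Zangwill model* if $\psi$ is continuous, $T$ is closed at each point of $X^+$, and $\psi(t)<\psi(s)$ for $s\in X^+$ and $t\in T(s)$. These are the hypotheses of Convergence Theorem A of [17], whose compactness assumption corresponds to the boundedness of the liftings.

Call it a *Polak model* if $\psi$ is continuous on $X^+$ or bounded from below, and each point of $X^+$ has a neighborhood on which the decreases $\psi(s)-\psi(t)$, $t\in T(s)$, have a positive lower bound. These are the hypotheses of Theorem 1.3.10 of [13]. (Polak's scheme stops when $\psi$ fails to decrease. We represent this by repeating the current point.)

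**Lemma A.1:** The existence of a Zangwill model and the existence of a Polak model are each equivalent to the conditions of Theorem 2.2. In particular, neither exists for the examples of Theorems 4.3 and 5.1.

*Proof:* The model (2.3) is of both kinds. Conversely, both kinds satisfy hypothesis (i) of Lemma 2.1, and a Polak model clearly satisfies (ii). If (ii) failed in a Zangwill model, a subsequence of $\{t^j\}$ would converge to some $t\in T(s)$ with $\psi(t)=\psi(s)$, which is impossible. □

### A Comparison with Meyer's Anti-Jamming Theorem

The proof of Theorem 4.3 shows that the runs of Lemma 4.2 alone have no forcing function. These runs nevertheless satisfy hypotheses (5.1)-(5.5) of [10] with a single choice of functions. In the notation of that paper:

- Let $\hat\delta$ be the actual decrease in $\phi$, which by Lemma 4.1 depends only on $x_i$.
- Let $\delta_3(\varepsilon,x)=r(x)$.
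- Let $\delta_1(\eta,x)=\eta/4$. This is admissible because each step has length at least $u/2>\varepsilon_i/4$.
- Let $\delta_2(\eta,x)$ be the infimum of $\min\{1,\Delta_i/\|x_{i+1}-x_i\|\}$ over all steps of these runs with $r(x_i)\ge\eta$, or 1 if there are none. It is non-decreasing in $\eta$, and by (4.3) it is positive for $\eta>0$.

The remaining hypothesis on $\{\varepsilon_i\}$ holds because that sequence is monotone and $r(x_i)\to0$. Theorem 5.1 of [10] thus covers a family of runs that has no model of any of the four kinds considered here.
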